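# Fitting sparse mixtures of linear mixed-effects models in polynomial time from two repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for sparse mixtures of linear mixed-effects models, with a guarantee for the estimate it computes. The data consist of order $n$ subjects, at least two waves, and $p$ candidate covariates for the fixed and random effects, of which $k$ are active. We assume bounded parameters, error variances bounded away from zero, and bounds on the number of waves, the number of clusters and the ranks of the random-effects covariance matrices. The covariates are bounded, satisfy a moment condition, and have an independent component at each wave. The algorithm takes $O(n^2p^2+n^Cp)$ operations, with $C$ free of $k$ and $p$. It estimates the conditional density with integrated squared error $O\{k^2\log(np)/n\}$, which is the minimax rate when $k$ is bounded and $p\ge n$. It needs no starting value, no separation of the clusters and no lower bound on their weights. If the clusters are separated, have weights bounded below and are distinguished by the design, it also recovers their number and their sufficiently large effects, and classifies nearly as well as the Bayes rule. For statistical query algorithms, we show that the factor $k^2$ is unavoidable, and that with only one wave, $G$ clusters can require order $p^{\log_2G}/n$ queries.

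**KEYWORDS**
computational complexity, finite mixtures, linear mixed-effects models, minimax rate, simultaneous effects selection

## 1 | INTRODUCTION

Mixtures of linear mixed-effects models (LMM) are a standard tool for finding subgroups in longitudinal studies (Verbeke and Lesaffre, 1996). Many cohorts record numerous covariates at only a few waves, so the clusters and their relevant effects must be found together. Yang and Wu (2023) posed this problem for a three-wave study of physical activity. They proposed a doubly penalized likelihood and optimized it by coordinate descent within the EM algorithm. For a single cluster with boundedly many active effects, they showed that some local minimizer has squared error of order $\log(pq)/n$, where $p$ and $q$ count the candidate fixed and random effects. Their theory does not cover the mixture, and it does not say that the algorithm finds that minimizer.

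In this paper, we ask whether a computable estimate can attain this rate for the whole mixture. Enumerating the $k$ active covariates takes about $p^k$ operations. Local search is faster, but the likelihood is not concave, and it is nearly singular when clusters are close or rare.

The available theory leaves the question open in three ways. (1) Du et al. (2013) treat mixtures of LMM in fixed dimension. In high dimensions, Städler et al. (2010) analyze the global optimum of a nonconvex criterion for mixtures of regressions. (2) Guarantees for penalized EM algorithms assume separated clusters and a good starting value (Yi and Caramanis, 2015; Zhang et al., 2020; Wang et al., 2024). (3) Diakonikolas and Kane (2025) and Cao et al. (2026) learn mixtures of regressions without these assumptions, even in time polynomial in the number of clusters. Their results concern standard Gaussian covariates without random effects, and use a sample size polynomial in $p$.

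The closest methods first reduce the dimension. Kong et al. (2020) estimate the span of the cluster coefficients from within-subject cross products, and then use separation and subjects with many observations. Doss et al. (2023) project Gaussian location mixtures onto a principal subspace, following Vempala and Wang (2004). For a general number of components, their polynomial-time density estimator attains only the square root of the minimax rate. We recover this loss in our model. Once the subspace has been estimated, the mixture is linear in the omitted directions, up to an error of the target order.

We obtain three results, for bounded numbers of waves and clusters, bounded covariance ranks, and the conditions of Section 2.1. First, a polynomial-time algorithm estimates the mixture at rate $k^2\log(np)/n$, without separation or initialization. To our knowledge, this is new even without random effects. Second, under separation and a design condition, it estimates the number of clusters, selects their effects and classifies new subjects. Third, lower bounds explain the factor $k^2$ and the need for a second wave. The computational lower bounds hold in the statistical query model.

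Section 2 gives the model and the dimension reduction. Section 3 presents the algorithm and its properties, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the Supporting Information.

## 2 | MIXTURE OF LMM AND ITS POOLED SECOND MOMENTS

### 2.1 | Model and regularity conditions

We observe $4n$ independent and identically distributed subjects at $m\ge2$ waves. The design of a subject is $X=(I_m,Z)$, where $Z$ is an $m\times p$ matrix of covariates. Write $x_t^T$ and $z_t^T$ for the $t$th rows of $X$ and $Z$. The wave indicators $I_m$ allow arbitrary mean trajectories, random intercepts and random time slopes. Every covariate is a candidate for both a fixed and a random effect.

Independently of $X$, the subject belongs to cluster $g\in\{1,\dots,G\}$ with probability $\pi_g$, and then

$$y=X(\beta_g+L_g\zeta)+\sigma_ge. \tag{1}$$

Here $\zeta\sim N(0,I_d)$ and $e\sim N(0,I_m)$ are independent of each other, of $X$ and of the label. The random effects have covariance $D_g=L_gL_g^T$. Put $W_g=(\beta_g,L_g)$, and let $f(y\mid X)$ be the conditional density. We measure error by

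$$\|\hat f-f\|^2=E_X\int\{\hat f(y\mid X)-f(y\mid X)\}^2dy.$$

Fix $\bar G$, $d$ and $B\ge1$. Our conditions are as follows.

**(A1)** $G\le\bar G$, $\|W_g\|_F\le B$ and $1/B\le\sigma_g^2\le B$. At most $k$ covariates, $1\le k\le p$, have a nonzero row in some $W_g$.

**(A2)** The entries of $X$ are bounded by $B$, and $E|x_t^Tv|^8\le B^8$ for every $t$ and every unit vector $v$.

**(A3)** Given some latent variable $\Lambda$, the entries of $Z$ are independent, with variances at least $1/B$.

Condition (A1) limits the ranks of the $D_g$, while the number of random effects may grow with $k$. Clusters may coincide or have arbitrarily small weights. Condition (A2) suits centered covariates that are weakly correlated across variables. Condition (A3) says that each covariate carries some new variation at each wave. It allows binary and ordinal covariates, and dependence across waves and variables through $\Lambda$. The distribution of $Z$ is unknown to the algorithm.

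Let $\bar M=\sum_g\pi_gW_gW_g^T$, and let $M$ be its $p\times p$ covariate block. Its rank is at most $r=\bar G(d+1)$. Let $\lambda$ be its smallest nonzero eigenvalue, with $\lambda=1$ if $M=0$. Define

$$\omega=\sqrt{\frac{\log(np)}{n}},\qquad \varepsilon=k\omega,\qquad \tau=\varepsilon\min\Big(1,\frac{\varepsilon}{\lambda}\Big),\qquad \delta^2=k\omega^2+\varepsilon\tau. \tag{2}$$

Thus $\delta^2\le2\varepsilon^2$. The algorithm is given $\bar G,d,k,B$, but not $G$ or $\lambda$. It has tuning constants $K_1,K_2,K_3$, taken sufficiently large in that order. These and the positive constants $c,C$ depend only on $m,\bar G,d,B$. For matrices, $\|\cdot\|_1$ is the entrywise norm.

### 2.2 | Dimension reduction from two waves

Split the subjects into subsamples of sizes $2n$, $n$ and $n$. Errors at different waves are independent, so

$$E(y_1y_2\mid X)=x_1^T\bar Mx_2=\text{constant}+u_0^TF,\qquad F=(z_1,z_2,\operatorname{vec}z_1z_2^T).$$

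The last block of $u_0$ is $\operatorname{vec}M$. This linear regression does not involve the labels. Related regressions are used to select effects in a single LMM (Ahn et al., 2012; Chen et al., 2026).

To remove the constant, arrange the first subsample in $n$ pairs. Let $\tilde y_i$ and $\tilde F_i$ be the within-pair differences of $y_1y_2$ and $F$. Minimize, to within $\varepsilon^2$,

$$\frac1n\sum_{i=1}^n(\tilde y_i-u^T\tilde F_i)^2+K_1\omega\|u\|_1\quad\text{over }\|u\|_1\le2kB^2. \tag{3}$$

Let $\hat M$ be the symmetrized matrix block of the solution. Keep its $k$ rows of largest Euclidean norm and the corresponding columns, and set the other entries to zero. Let $\tilde M$ be a best rank-$r$ approximation of the result.

Let $S$ index the wave indicators and the $k$ retained covariates. Let $V$ be spanned by the first $m$ coordinate vectors and the column space of $\tilde M$, placed in the covariate coordinates. Then $\dim V\le m+r$, and all vectors in $V$ are supported on $S$. Write $P_V$ for the orthogonal projection onto $V$.

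**Proposition 1** (Residual heterogeneity). *Under (A1)–(A3), if $\varepsilon\le c$, then with probability at least $1-C/n$,*

$$\sum_g\pi_g\|W_g-P_VW_g\|_F^2\le C\tau.$$

The bound is of order $\varepsilon$ in general, whereas our target is $\varepsilon^2$. An example shows why selecting first and clustering afterwards can fall short. Take three equally likely clusters, with coefficients $(-1,\rho)$, $(0,-2\rho)$ and $(1,\rho)$ on two independent covariates. In the pooled mean and covariance, the second covariate appears only through a variance $2\rho^2$. This is below the noise level of (3) when $\rho^2\ll\omega$. Omitting the covariate nevertheless costs order $\rho^2$ in squared error, which can be much larger than $\omega^2$.

## 3 | SIMULTANEOUS CLUSTERING AND SELECTION BY LINEARIZATION

### 3.1 | Linearized mixture

A *template* $\eta$ consists of:

- a number of clusters $H\le\bar G$;
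- weights $q_1,\dots,q_H$ that are positive multiples of $1/n$ and sum to one;
- variances $s_h^2$ from a $1/n$-net of $[1/B,B]$;
- matrices $A_h$ from a $1/n$-net of the $(m+p)\times(d+1)$ matrices with columns in $V$ and Frobenius norm at most $B$;
- a radius $R\in[1/n,n]$ that is a power of two.

Since $\dim V$ is bounded, there are at most $n^C$ templates.

For $\Delta=(\Delta_1,\dots,\Delta_H)$, let $f_{\eta,\Delta}$ be the mixture with weights $q_h$, variances $s_h^2$ and coefficient matrices $A_h+q_h^{-1/2}\Delta_h$. Let $\dot f[\Delta]$ be its derivative at zero in direction $\Delta$. We will show that

$$\|f_{\eta,\Delta}-f_{\eta,0}-\dot f[\Delta]\|\le C\|\Delta\|_F^2. \tag{4}$$

By Proposition 1, the truth is close to some $f_{\eta,\Delta}$ with $\|\Delta\|_F^2\le C\tau\le C\varepsilon$. The squared linearization error is therefore $O(\varepsilon^2)$. The idea resembles Le Cam's one-step estimator, but here no cluster needs to be estimated consistently and the information matrix may be singular.

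### 3.2 | Penalized estimation

For the second or third subsample, $a=2,3$, define

$$\mathcal L_a(g)=\frac1n\sum_i\Big\{\int g(y\mid X_i)^2dy-2g(y_i\mid X_i)\Big\}.$$

Let $\|g\|_n^2=n^{-1}\sum_i\int g(y\mid X_i)^2dy$, with the sum over the second subsample. Let $\Delta^{(j)}$ keep row $j$ of $\Delta$ and set the other rows to zero. For each template, minimize to within $1/n$

$$\mathcal L_2(f_{\eta,0}+\dot f[\Delta])+\varepsilon\|\Delta\|_F^2+K_2\omega\sum_{j\notin S}\|\dot f[\Delta^{(j)}]\|_n\quad\text{over }\|\Delta\|_1\le R. \tag{5}$$

This problem is convex, and its integrals are Gaussian integrals with closed forms. The last term is a standardized group penalty (Simon and Tibshirani, 2012). Each group holds the fixed and random effects of one covariate in all clusters. Standardization allows the scores of different clusters to be collinear.

### 3.3 | Algorithm

> **ALGORITHM 1** Projection, linearization and validation
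>
> 1. Solve (3) and form $S$ and $V$.
> 2. For each template, solve (5) to obtain $\hat\Delta$. Set $\hat W_h=A_h+q_h^{-1/2}\hat\Delta_h$ if $\|\hat\Delta_h\|_F^2\le q_h$, and $\hat W_h=A_h$ otherwise. Together with $q_h$ and $s_h^2$, this defines a candidate mixture of LMM.
> 3. For each $H\le\bar G$, let $\hat f_H$ minimize $\mathcal L_3$ among the candidates with $H$ clusters.
> 4. Let $\hat G$ minimize $\mathcal L_3(\hat f_H)+K_3H\varepsilon^2$, and return $\hat f=\hat f_{\hat G}$.

In counting operations, we treat real arithmetic, elementary functions and one $k\times k$ eigendecomposition as exact.

### 3.4 | Finite-sample properties

**Theorem 1** (Rate of convergence without separation). *Assume (A1)–(A3) and $\varepsilon\le c$. Algorithm 1 takes $O(n^2p^2+n^Cp)$ operations. With probability at least $1-C/n$,*

$$\hat G\le G,\qquad \|\hat f-f\|^2\le C\,\frac{k^2\log(np)}{n},\qquad \|\hat f_G-f\|^2\le C\delta^2.$$

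For bounded $k$, the theorem allows $\log p=o(n)$ and gives the rate $\log(np)/n$. The exponent of $p$ in the running time is two, whatever the numbers of clusters and active effects. If $\lambda$ is bounded below and $k^4\log(np)\le n$, then $\delta^2$ has the smaller order $k\log(np)/n$. The proof analyzes (5) at one good template and shows that validation does nearly as well.

Recovering the individual clusters requires them to be distinguishable. Put $\Omega_g=D_g+\sigma_g^2\operatorname{diag}(I_m,0)$ and $\vartheta_g=(\beta_g,\Omega_g)$. For $\vartheta=(\beta,\Omega)$, write $\vartheta(X)=(X\beta,X\Omega X^T)$, so that $\vartheta_g(X)$ is the mean and covariance of cluster $g$. Such pairs carry the Euclidean norm of their entries. Fix $\alpha\in(0,1)$.

**(A4)** $\pi_g\ge\alpha$, and $\|\vartheta_g-\vartheta_h\|\ge\alpha$ for $g\ne h$.

**(A5)** For every $\vartheta=(\beta,\Omega)$ with $\Omega$ symmetric of rank at most $m+2d$,
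$$P\{\|\vartheta(X)\|<\alpha\|\vartheta\|\}\le1/(4\bar G^2).$$

Under (A2) and (A3), condition (A5) holds for small enough $\alpha$ if the entries of $Z$ have conditional densities bounded by $B$ given $\Lambda$ (Section S4). The separation in (A4) may be any positive constant, so the clusters can overlap heavily.

**Theorem 2** (Clustering and selection). *Assume (A1)–(A5) and $\varepsilon\le c$, where $c,C$ may now also depend on $\alpha$. With probability at least $1-C/n$, we have $\hat G=G$ and, after relabeling:*

*(a) $\max_g(|\hat\pi_g-\pi_g|+\|\hat\vartheta_g-\vartheta_g\|)\le C\delta$.*

*(b) Thresholding the covariate effects $|\hat\beta_{gj}|$ and variances $\hat D_{g,jj}$ at $2C\varepsilon$ removes all that are truly zero and retains all whose true magnitude exceeds $4C\varepsilon$.*

*(c) For a new subject, the rule that maximizes the estimated posterior probability has misclassification probability within $C\delta$ of the Bayes rule.*

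The proof shows that, for most designs, closeness of the densities forces closeness of the cluster parameters.

## 4 | STATISTICAL AND COMPUTATIONAL LIMITS

A *statistical query algorithm* with sample parameter $n$ accesses the data only through averages (Feldman et al., 2017). It adaptively submits functions $h(X,y)\in[0,1]$. For each, an oracle returns a number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a=Eh$.

**Theorem 3** (Lower bounds). *Let $Z$ have independent entries uniform on $\{-1,1\}$. Let $B\ge4$, $p\ge256$ and $2\le k\le\sqrt p/2$. Each error bound below holds with probability at least $1/2$ for some model satisfying (A1)–(A3), with $\bar G$ at least the stated number of clusters. In (b) and (c), it holds for some valid oracle.*

*(a) If $\varepsilon\le c$, every estimator has squared error at least $ck\log p/n$, even for one cluster with $\lambda\ge1$.*

*(b) Let $m\ge2$, $k^2\le n$, and let $t$ be an integer with $3\le t\le k/2$. For two clusters, every statistical query algorithm making at most $2^{-t}p^{t/2-1}$ queries has squared error at least $ck^2/(t^2n)$.*

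*(c) Let $m=1$. For $G=2^k$ clusters, every statistical query algorithm making at most $\binom pk/(4n)$ queries has squared error at least a positive constant depending only on $k$.*

Part (a) shows that Theorem 1 is minimax optimal for bounded $k$ and $p\ge n$. Part (b) shows that polynomially many queries cannot improve its uniform rate by more than a logarithmic factor. It is a repeated-measures version of a barrier known for sparse mixtures of regressions (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023).

Part (c) identifies the role of the second wave. For fixed $G$, one wave can require order $p^{\log_2G}/n$ queries. With two waves, Algorithm 1 fits the same mixtures in time quadratic in $p$. The proof embeds a noisy parity, a familiar device for mixtures on the hypercube (see Chen and Moitra, 2019).

## 5 | CONCLUSION

Under (A1)–(A3), with boundedly many active effects, the rate that Yang and Wu (2023) obtained for a local minimizer in one cluster is attainable in density for the whole mixture, up to replacing $\log p$ by $\log(np)$. The estimate is computed in polynomial time. Two waves confine the nonlinearity to a space of bounded dimension, and a convex regression recovers the effects that this space misses.

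The algorithm is a theoretical one. The exponent of $n$ grows with $m$, $\bar G$ and $d$, and we have not implemented it. We prove nothing about the convergence of the EM algorithm. Conditions (A2) and (A3) exclude unbounded and time-invariant candidate covariates, and all subjects are assumed to have the same waves.

Natural next steps are (1) replacing the template search by a practical optimizer, (2) allowing the ranks of the $D_g$ to grow, and (3) treating generalized LMM.

## SUPPORTING INFORMATION

"With high probability" means with probability at least $1-C/n$. We write $\mathbb P_n$ for the average over the subsample in use. Since $\lambda\le B^2$ and $\varepsilon\le c$, we have $c/n\le\tau\le\varepsilon\le1$, and $n$ exceeds any required constant. Condition (A2) and Minkowski's inequality give

$$E\|XU\|_F^8\le C\|U\|_F^8\quad\text{for every fixed matrix }U. \tag{6}$$

### S1 | Proof of Proposition 1

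The vector $u_0$ has at most $k^2+2k\le3k^2$ nonzero entries, and $\|u_0\|_2\le\|\bar M\|_F\le B^2$. It is therefore feasible in (3).

**Noise.** The residual $\tilde e=\tilde y-u_0^T\tilde F$ has mean zero given the designs, and $E\tilde e^4\le C$ by (6). Chebyshev's inequality gives $\mathbb P_n\tilde e^2\le C$ with high probability.

We use symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7). For centered variables $\xi_j$ with variances at most $nt^2/8$, and independent random signs $\varsigma_i$,

$$P(\max_j|\mathbb P_n\xi_j|>t)\le4P(\max_j|\mathbb P_n\varsigma\xi_j|>t/4).$$

Take $\xi_j=\tilde e\tilde F_j$. The entries of $\tilde F$ are bounded, so Hoeffding's inequality for the signs and a union bound give, with high probability,

$$\|\mathbb P_n\tilde e\tilde F\|_\infty\le C_1\omega. \tag{7}$$

**Curvature.** We use the small-ball method of Mendelson (2015). Let $u=(a,b,\operatorname{vec}U)$ be a unit vector. Put $\bar z_t=E(z_t\mid\Lambda)$ and $w_t=z_t-\bar z_t$ for the first member of a pair. Given its $\Lambda$ and the other member,

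$$u^T\tilde F=\text{constant}+(a+U\bar z_2)^Tw_1+(b+U^T\bar z_1)^Tw_2+w_1^TUw_2.$$

By (A3), the conditional variance is at least

$$B^{-2}\{\|a+U\bar z_2\|^2+\|b+U^T\bar z_1\|^2+\|U\|_F^2\}.$$

By (A2) and Markov's inequality, $\|U\bar z_2\|^2+\|U^T\bar z_1\|^2\le4B^2\|U\|_F^2$ with probability at least $1/2$. On this event the conditional variance is at least $c$.

The entries of $w_t$ are conditionally independent and bounded, with variances bounded below. Every affine function of $w_t$ therefore has conditional $L^4$ norm at most $C$ times its conditional $L^2$ norm. Apply this first in $w_2$. The resulting second moment is a sum of squares of affine functions of $w_1$, so Minkowski's inequality and a second application give the same comparison for $u^T\tilde F$. The Paley–Zygmund inequality now yields $E\min(|u^T\tilde F|,1)\ge c$.

Symmetrization, contraction and the bounded differences inequality give, with high probability,

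$$\sup_{\|u\|_1\le9k}\big|(\mathbb P_n-E)\min(|u^T\tilde F|,1)\big|\le Ck\omega=C\varepsilon.$$

For small $\varepsilon$, Jensen's inequality and homogeneity imply

$$\mathbb P_n(u^T\tilde F)^2\ge c\|u\|_2^2\quad\text{whenever }\|u\|_1\le9k\|u\|_2. \tag{8}$$

**Estimation of $M$.** Let $v=\hat u-u_0$ and $K_1\ge\max(4C_1,2)$. Comparing (3) at $\hat u$ and $u_0$, and using (7), gives

$$\mathbb P_n(v^T\tilde F)^2+\tfrac12K_1\omega\|v\|_1\le4K_1\varepsilon\|v\|_2+\varepsilon^2.$$

If $\|v\|_2\ge\varepsilon$, this implies $\|v\|_1\le9k\|v\|_2$, and (8) gives $\|v\|_2\le C\varepsilon$. In either case, $\|\hat M-M\|_F\le C\varepsilon$.

The matrix $M$ has at most $k$ nonzero rows. The discarded rows of $\hat M$ thus have total Frobenius norm at most $\|\hat M-M\|_F$, and so do the discarded columns. Since $M$ has rank at most $r$, the best rank-$r$ approximation at most doubles the error. Hence $\|\tilde M-M\|_F\le C\varepsilon$.

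Let $P^\perp$ project onto the orthogonal complement of the column space of $\tilde M$. Let $(\lambda_a,v_a)$ be the nonzero eigenpairs of $M$, and put $t_a=\|P^\perp v_a\|\le1$. Then

$$\sum_a\lambda_a^2t_a^2=\|P^\perp(M-\tilde M)\|_F^2\le C\varepsilon^2.$$

The quantity in the proposition equals $\sum_a\lambda_at_a^2$. It is at most $C\varepsilon^2/\lambda$. It is also at most $\sum_a\lambda_at_a\le C\sqrt r\,\varepsilon$. ∎

### S2 | A good candidate exists

**Lemma 1.** *Under the conditions of Theorem 1, with high probability some candidate with $G$ clusters is within $C\delta$ of $f$.*

*Proof.* **Smoothness.** A cluster density depends on $w=XW=(w_0,w_1)$ and $\sigma^2$. Its Fourier transform is

$$\exp\{\mathrm i\xi^Tw_0-\tfrac12\|w_1^T\xi\|^2-\tfrac12\sigma^2\|\xi\|^2\}.$$

This function, its first two derivatives in $w$, and its derivative in $\sigma^2$ are bounded by $C(1+\|\xi\|^2)e^{-\|\xi\|^2/(2B)}$, uniformly in $w$. By Fourier inversion and Plancherel's theorem, the density and these derivatives are bounded in both the supremum norm and $L^2(dy)$. Taylor's formula gives, for every $X$,

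$$\big\|(f_{\eta,\Delta}-f_{\eta,0}-\dot f[\Delta])(\cdot\mid X)\big\|_{L^2(dy)}\le C\|X\Delta\|_F^2. \tag{9}$$

With (6), this proves (4). Moreover,

$$\dot f[\Delta](y\mid X)=\sum_j(X^{(j)})^T\psi(y)\,\Delta_{j\cdot}^T, \tag{10}$$

where $X^{(j)}$ is column $j$ of $X$ and $\Delta_{j\cdot}$ is row $j$ of $\Delta$. The matrix $\psi(y)$ is bounded in both norms. It depends on $X$ only through the columns $X_S$.

**Choice of template.** Condition on the first subsample and on the event of Proposition 1. Choose a template with $H=G$, with weights and variances within $C/n$ of the true ones, and with $\|A_g-P_VW_g\|_F\le1/n$. Put $\Delta_g^*=\sqrt{q_g}(W_g-A_g)$.

Then $\|\Delta^*\|_F^2\le C\tau$, and $\Delta^*$ has at most $m+2k$ nonzero rows. We may therefore choose the radius so that $\|\Delta^*\|_1\le R\le C\sqrt{k\tau}$.

Let $g^*=f_{\eta,0}+\dot f[\Delta^*]$. The mixture $f_{\eta,\Delta^*}$ has the true coefficient matrices. By (6), (9) and Chebyshev's inequality, with high probability,

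$$\|g^*-f\|+\|g^*-f\|_n\le C\tau\le C\delta. \tag{11}$$

Put

$$U=\hat\Delta-\Delta^*,\qquad N=\|\dot f[U]\|_n,\qquad Q=\sum_{j\notin S}\|\dot f[U^{(j)}]\|_n.$$

Let $Q_T$ be the part of $Q$ coming from the set $T$ of active covariates outside $S$. Note that $|T|\le k$ and $\|U\|_1\le C\sqrt{k\tau}$.

**Curvature.** Given $\Lambda$ and $X_S$, the matrix $\psi(y)$ is fixed and the remaining entries of $X$ are independent. For any fixed $U$, (10) and (A3) show that the conditional variance of $\dot f[U](y\mid X)$ is at least $B^{-1}\sum_{j\notin S}\|\psi(y)U_{j\cdot}^T\|^2$. Since $\|X^{(j)}\|^2\le mB^2$, integration gives

$$\sum_{j\notin S}\|\dot f[U^{(j)}]\|^2\le C\|\dot f[U]\|^2. \tag{12}$$

Each coefficient of the quadratic form $U\mapsto\|\dot f[U]\|_n^2$ is an average of bounded independent variables. By Hoeffding's inequality, with high probability all are within $C\omega$ of their means. Passing between $\|\cdot\|$ and $\|\cdot\|_n$ then changes either side of (12) by at most $C\omega\|U\|_1^2\le C\varepsilon\tau$. The Cauchy–Schwarz inequality gives

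$$Q_T\le C\sqrt k\,(N+\delta),\qquad \|\dot f[U]\|^2\le N^2+C\delta^2. \tag{13}$$

**Noise.** For any matrix $U'$, define

$$\nu(U')=\mathbb P_n\Big\{\dot f[U'](y\mid X)-\int\dot f[U']f\,dy\Big\},\qquad |U'|^2=\|\dot f[U']\|_n^2+k\omega^2\|U'\|_F^2.$$

Condition on the designs. Then $|\cdot|$ is a fixed Hilbert norm. Suppose $U'$ is supported on the rows $S\cup\{j\}$ and $|U'|=1$. The summands of $\nu(U')$ are bounded by

$$C\|U'\|_1\le C\sqrt k\,\|U'\|_F\le C/\omega.$$

Their average variance is at most $C\|\dot f[U']\|_n^2\le C$, because $f$ is bounded. Bernstein's inequality gives $|\nu(U')|\le C\omega$ with probability at least $1-(np)^{-3}$.

Let $\Pi$ be the orthogonal projection, for $|\cdot|$, onto the matrices supported on the rows $S$. Apply the preceding bound to an orthonormal basis of its range, which has dimension at most $Ck$. For each $j\notin S$, apply it also to an orthonormal basis of the space of matrices $(I-\Pi)U'^{(j)}$, which has dimension at most $r$. Since $U=\Pi U+\sum_{j\notin S}(I-\Pi)U^{(j)}$, with high probability

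$$|\nu(U)|\le C\sqrt k\,\omega|U|+C\omega\sum_{j\notin S}|U^{(j)}|\le C_2\big(\sqrt k\,\omega N+\omega Q+k\omega^2\|U\|_1\big).$$

Also $k\omega^2\|U\|_1\le C(\sqrt k\,\omega)(\varepsilon\sqrt\tau)\le C\delta^2$. Therefore

$$|\nu(U)|\le C_2\omega Q+C\delta N+C\delta^2. \tag{14}$$

**Conclusion.** Comparing (5) at $\hat\Delta$ and $\Delta^*$ gives

$$N^2+\varepsilon\|\hat\Delta\|_F^2\le2\|g^*-f\|_nN+2\nu(U)+\varepsilon\|\Delta^*\|_F^2+K_2\omega(2Q_T-Q)+1/n.$$

Take $K_2\ge2C_2$, so that the terms in $Q$ can be dropped. By (11), (13), (14) and $\sqrt k\,\omega\le\delta$, the right side is at most $C\delta N+C\delta^2$. Hence

$$N\le C\delta,\qquad \|\hat\Delta\|_F^2\le C\delta^2/\varepsilon=C(\omega+\tau)\le C\delta.$$

Combining (4), (11) and (13),

$$\|f_{\eta,\hat\Delta}-f\|\le C\|\hat\Delta\|_F^2+\|\dot f[U]\|+\|g^*-f\|\le C\delta.$$

The clusters reset in step 2 have total weight at most $\|\hat\Delta\|_F^2$. Resetting them changes the density by at most $C\delta$. ∎

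### S3 | Proof of Theorem 1

Condition on the first two subsamples. All candidates $g$ are bounded in the supremum norm and in $L^2(dy)$. The summands of $\mathcal L_3(g)-\mathcal L_3(f)$ are thus bounded, with mean $\|g-f\|^2$ and variance at most $C\|g-f\|^2$. Bernstein's inequality and a union bound over $n^C$ candidates give, with high probability,

$$\tfrac12\|g-f\|^2-C\omega^2\le\mathcal L_3(g)-\mathcal L_3(f)\le\tfrac32\|g-f\|^2+C\omega^2$$

for all candidates.

By Lemma 1, $\mathcal L_3(\hat f_G)-\mathcal L_3(f)\le C\delta^2$, and hence $\|\hat f_G-f\|^2\le C\delta^2$. No candidate improves on $\hat f_G$ by more than $C\varepsilon^2$ in $\mathcal L_3$. For large $K_3$, this forces $\hat G\le G$. Finally, $\mathcal L_3(\hat f)\le\mathcal L_3(\hat f_G)+K_3\bar G\varepsilon^2$, which gives $\|\hat f-f\|^2\le C\varepsilon^2$.

For the running time, write $u=u^+-u^-$ in (3). This gives a convex quadratic on a scaled simplex, with curvature constant $O(k^2)$. The Frank–Wolfe method has error at most a constant times the curvature divided by the number of iterations (Jaggi, 2013). It therefore needs $O(k^2/\varepsilon^2)=O(n)$ iterations, each costing $O(np^2)$.

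On an $\ell_1$ ball of radius $R$, entropic mirror descent reaches accuracy $1/n$ in $O(R^2L^2n^2\log(2p))$ iterations when the entries of the subgradients are bounded by $L$ (Beck and Teboulle, 2003). In (5), $L\le C(1+R)$, $R\le n$ and $\log p\le n$. By (10), an iteration costs $O(np)$. Solving and validating all templates therefore costs $O(n^Cp)$. ∎

### S4 | Proof of Theorem 2

Let $\mathcal W$ denote the Wasserstein-1 distance between mixing distributions. We use first-order identifiability of the Gaussian family: distinct Gaussian densities and their first derivatives in the mean and symmetric covariance are linearly independent (Ho and Nguyen, 2016).

**Lemma 2.** *Consider Gaussian mixtures on $\mathbb R^m$ with means and positive definite covariances in a fixed compact set. Suppose one has $G$ atoms, with weights and mutual distances bounded below, and another has at most $G$ atoms. The $L^2$ distance between their densities is at least a positive constant times $\mathcal W$.*

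*Proof.* Otherwise, take a sequence of pairs along which the ratio tends to zero, and pass to a subsequence along which the parameters converge. The limiting densities agree, so the limiting mixing distributions agree. After relabeling, the two parameter vectors differ by an amount $\rho\to0$, and $\mathcal W\le C\rho$. Divide the difference of densities by $\rho$ and pass to a further subsequence. The limit is a nontrivial linear relation among $G$ distinct Gaussian densities and their first derivatives, a contradiction. ∎

Fix the fitted model on the event of Theorem 1, so that $\hat G\le G$ and $\|\hat W_h\|_F\le B+1$. Let $X$ be a new design. Apply (A5) to all differences between two true parameters, and between a true and a fitted parameter. There are at most $2\bar G^2$ of these, so all satisfy $\|\vartheta(X)\|\ge\alpha\|\vartheta\|$ with probability at least $1/2$. By (6), all $XW_g$ and $X\hat W_h$ have norm at most $C$ with probability at least $3/4$.

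On the intersection, which has probability at least $1/4$, Lemma 2 applies to the conditional densities. Their mixing distributions are at distance at least $\alpha\mathcal W_0$, where $\mathcal W_0$ is the distance between the true and fitted distributions of $\vartheta$. Thus

$$\mathcal W_0\le C\|\hat f-f\|\le C\varepsilon.$$

Every true atom has a fitted atom within $\mathcal W_0/\alpha$. For small $\varepsilon$ this is less than $\alpha/4$, so these fitted atoms are distinct and $\hat G=G$. Then $\hat f=\hat f_G$, and the same inequality gives $\mathcal W_0\le C\delta$. Moving mass between unmatched atoms costs at least $\alpha/2$ per unit, so matched weights differ by at most $2\mathcal W_0/\alpha$. This proves (a). Part (b) follows because $\delta\le\sqrt2\,\varepsilon$, and $\Omega_{g,jj}=D_{g,jj}$ for covariates.

For (c), let $\phi_g$ and $\hat\phi_g$ be the true and fitted cluster densities. The excess risk of the plug-in rule is at most

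$$\sum_gE_X\int|\hat\pi_g\hat\phi_g-\pi_g\phi_g|\,dy.$$

All covariances are at least $I_m/B$, so $\int|\hat\phi_g-\phi_g|\,dy\le C\|(\hat\vartheta_g-\vartheta_g)(X)\|$. The difference $\hat\Omega_g-\Omega_g$ has bounded rank, so (6) bounds the expectation by $C\delta$. ∎

**Verification of (A5) for continuous covariates.** Let $\|\vartheta\|=1$. The covariate parts of $\beta$ and of the columns of $\Omega$ span a space of dimension at most $m+2d+1$. Let $O$ be an orthonormal basis of it. Then $\|\vartheta(X)\|^2$ is a polynomial in $ZO$, indexed by a point on a sphere of bounded dimension. This polynomial is nonzero, as one sees by comparing the constant, linear and quadratic terms of $X\beta$ and $X\Omega X^T$.

An orthogonal projection onto $j$ dimensions of independent variables with densities at most $B$ has density at most $(CB)^j$ (Rudelson and Vershynin, 2015). Thus $ZO$ has bounded density, and it is uniformly tight by (6). The zero set of a nonzero polynomial is Lebesgue null. Compactness of the sphere and dominated convergence then give $P\{\|\vartheta(X)\|<\alpha\}\to0$ uniformly as $\alpha\to0$.

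### S5 | Proof of Theorem 3

The design satisfies (A2) and (A3). Below, all error variances equal one, and there are no random effects or wave effects.

Choose a prime $P\in(\sqrt p/2,\sqrt p]$. For $t\le k'\le k$, consider the graphs, on $k'$ fixed points of $\mathbb F_P$, of the polynomials of degree less than $t$. They give a family $\mathcal J(k',t)$ of $P^t$ sets of $k'$ covariates, with pairwise intersections smaller than $t$. At most $kP\le p/2$ covariates are used.

**Part (a).** Take $k'=k-1$ and $t=\lceil k'/2\rceil$. For $J\in\mathcal J(k',t)$, put coefficient $\rho/\sqrt{k'}$ on $J$, and coefficient one on a fixed unused covariate. Then $\lambda\ge1$, and distinct coefficient vectors satisfy $\rho^2\le\|\beta-\beta'\|^2\le2\rho^2$.

The Kullback–Leibler divergence between the samples is at most $Cn\rho^2$. For small $\rho$, the squared distance between the densities is

$$c_mE\{1-e^{-\|Z(\beta-\beta')\|^2/4}\}\ge c\rho^2,$$

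where $c_m>0$ depends only on $m$. Fano's inequality with $\rho^2=ck\log p/n$ proves the claim.

Parts (b) and (c) use the following form of the argument of Feldman et al. (2017).

**Lemma 3.** *Let the models $J\in\mathcal J$, with $|\mathcal J|\ge4$, have likelihood ratios $1+r_J$ with respect to a distribution $Q_0$. Suppose that $E_0r_J^2\le b$, and that $|E_0r_Jr_{J'}|\le1/(4n)$ for $J\ne J'$. Suppose their conditional densities are at mutual distance at least $2\rho_0$. An algorithm making at most $|\mathcal J|/(16nb)$ queries then has error at least $\rho_0$ with probability at least $1/2$, for some $J$ and some valid oracle.*

*Proof.* Fix the algorithm's random seed and answer every query by $E_0h$. Suppose this answer is invalid for $J$, and put $a=E_Jh$ and $\gamma=|a-E_0h|$. Then

$$\operatorname{var}_0h\le a(1-a)+\gamma\le2n\gamma^2.$$

If this happens for $s$ models, apply the Cauchy–Schwarz inequality to $h-E_0h$ and the appropriately signed sum of their $r_J$. This gives $s^2/(2n)\le sb+s^2/(4n)$, so $s\le4nb$.

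All answers are therefore valid for at least three quarters of the models. The output is at distance less than $\rho_0$ from at most one of them. Use the oracle that answers $E_0h$ whenever this is valid, and average over the seed and $J$. ∎

**Part (b).** For $J\in\mathcal J(k,t)$, take two equally likely clusters with coefficients $\pm\beta_J$, where $\beta_J=\rho k^{-1/2}1_J$. The marginal law of $y$ does not depend on $J$. Let $Q_0$ be the product of the marginal laws of $Z$ and $y$.

Put $T=J\cap J'$. Under $Q_0$, given $(Z_T,y)$, the two likelihood ratios are independent and have the same conditional mean. Thus $E_0r_Jr_{J'}$ is the $\chi^2$ divergence of $(Z_T,y)$ from the product of its marginals.

Write $w=\rho k^{-1/2}\sum_{j\in T}Z^{(j)}$, where $Z^{(j)}$ is column $j$ of $Z$. By symmetry, $y$ equals $\pm w+e$ plus an independent term. Removing that term can only increase the divergence.

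Let $\phi$ be the standard normal density on $\mathbb R^m$. The density of $\pm w+e$ given $w$ is $p_w(y)=\phi(y)e^{-\|w\|^2/2}\cosh(w^Ty)$. Its average $\bar p$ is at least $c\phi$. For small $\rho$, the divergence is therefore at most

$$C\,E\int\frac{(p_w-\bar p)^2}{\phi}\le C\,E\int\frac{(p_w-\phi)^2}{\phi}=C\{E\cosh\|w\|^2-1\}\le C\rho^4\frac{|T|^2}{k^2}.$$

The last step holds because the moments of $\|w\|^2$ are bounded by the corresponding Gaussian moments. Set $\rho^4=c_1k^2/(t^2n)$ with $c_1$ small. The correlation conditions of Lemma 3 then hold, with $b=C\rho^4$ and $16nb\le p$.

It remains to bound the distances. The Fourier transform of $f_J$ is $e^{-\|\xi\|^2/2}\cos(\xi^TZ\beta_J)$. The quadratic term in the difference of two cosines contains

$$-\xi_1\xi_2\,z_1^T(\beta_J\beta_J^T-\beta_{J'}\beta_{J'}^T)z_2,$$

which is orthogonal in $Z$ to the other quadratic terms. Since $|T|\le k/2$, the matrix in this expression has Frobenius norm at least $\rho^2$. The Taylor remainder has $L^2$ norm at most $C\rho^4\|\xi\|^4$ in $Z$. Plancherel's theorem gives

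$$\|f_J-f_{J'}\|\ge c\rho^2-C\rho^4\ge c\rho^2/2.$$

Lemma 3 and $|\mathcal J(k,t)|\ge2^{-t}p^{t/2}$ finish the proof.

**Part (c).** Let $J$ range over all sets of $k$ covariates. For each $\varsigma\in\{-1,1\}^J$, take a cluster with coefficients $\varsigma_j/\sqrt k$ on $J$ and weight $2^{-k}(1+\frac12\prod_j\varsigma_j)$. With one wave, the conditional characteristic function is

$$e^{-\xi^2/2}\Big\{\cos^k(\xi/\sqrt k)+\tfrac12\big(\mathrm i\sin(\xi/\sqrt k)\big)^k\prod_{j\in J}z_j\Big\}.$$

Hence $f_J(y\mid z)=f_*(y)+h_*(y)\prod_{j\in J}z_j$. Here $f_*$ and $h_*\ne0$ depend only on $k$, and $|h_*|\le f_*/2$.

Let $Q_0$ make $y\sim f_*$ independent of $z$. Distinct parities are orthogonal, so the $r_J$ are orthogonal and $E_0r_J^2\le1/4$. Also $\|f_J-f_{J'}\|^2=2\int h_*^2\,dy$. Lemma 3 with $b=1/4$ proves the claim. ∎
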